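\documentclass[aps,a4paper,amsmath,amssymb,twocolumn]{revtex4-1}
\usepackage{bm}

\newcommand{\sset}{{\bm \sigma}}
\newcommand{\hset}{{\bm h}}
\newcommand{\dset}{{\bm d}}

\begin{document}

\title{Generalized Ising Model as Restricted Boltzmann Machine: A Fixed-Point Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Yoshioka, Akagi, and Katsura showed that an Ising model with many-spin interactions is exactly the marginal of a Boltzmann machine with at most two hidden layers and $5p-11$ auxiliary spins per term of order $p\ge3$.
We give a short proof that uses no star-triangle relation and never splits an interaction into smaller ones.
We build the machine at zero temperature, note that the thermal correction is bounded independently of the couplings, and cancel it by Brouwer's fixed-point theorem.
For finitely many spins with finite real interactions, this gives a stronger result: one hidden layer with $2p-3$ spins per term suffices.
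The resulting machine has up to $p(2p-3)$ bonds per term, and its parameters come from a geometrically convergent iteration rather than a closed formula.
\end{abstract}
\maketitle

\section{Introduction}
Boltzmann machines describe correlated binary variables by coupling them pairwise to auxiliary spins.
In statistical physics, such a description is useful because many tools, cluster algorithms among them, are designed for two-spin interactions.
Yoshioka, Akagi, and Katsura~\cite{YAK} proved that every generalized Ising model has an exact description of this kind.
They cut a $p$-spin term recursively into three-spin terms, add virtual bonds to each, invert the star-triangle relation in a field, and remove the virtual bonds by decoration.
For $p\ge3$ this produces $4(p-2)$ spins in a first hidden layer and $p-3$ in a second, ``deep'' layer.

Two other exact routes are known.
One uses a hidden spin to fix the highest-order term and then cancels the lower-order terms it creates~\cite{Younes,MR,RR}.
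It stays within the restricted Boltzmann machine (RBM), which has one hidden layer, but its size is exponential in $p$.
The other links copies of a gadget that generates a pure four-spin interaction.
Such a gadget appears in the work of Chamon, Green, and Yang~\cite{CGY}, and Moitra, Mossel, and Sandon~\cite{MMS} combined four-spin gadgets to bias a product of many spins exactly.
Their construction was made for a different purpose, but it is the shortest earlier route to a linear-size mapping that we know.
Like Ref.~\cite{YAK}, it needs both an exactly solved small cluster and a rule for joining clusters.

In this paper, we prove the mapping with neither ingredient.
A $p$-spin term depends only on the number $k$ of down spins, and any function of $k$ is a concave parabola plus a convex function.
At zero temperature, hidden spins produce both parts directly.
At finite temperature, each hidden spin changes the logarithm of the weight by at most $\ln2$, however strong its couplings are.
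The couplings may range over an arbitrarily large cube, so a fixed-point argument cancels this bounded error exactly.

Both ideas have precedents.
Martens \textit{et al.}~\cite{Martens} approximated functions of $k$ through the zero-temperature limit of an RBM, and Gu, Huang, and Yang~\cite{Gu} lowered the size of the approximating machine to $2p+1$.
Related ground-state representations are used in optimization~\cite{ABCG}.
Our zero-temperature step is a variant of these constructions.
Smirnov~\cite{Smirnov} recently used Brouwer's theorem to turn approximation into exact representation, for sigmoid belief networks of exponential depth.
Our contribution is to combine the two ideas in a machine whose weight remains a function of $k$ at finite temperature.
Exactness then requires only $p-1$ equations, instead of exponentially many.

The theorem is stated and proved in Sec.~\ref{MainSection}.
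Section~\ref{CostSection} lists the resulting parameters and the cost of sampling, and Sec.~\ref{DiscussionSection} compares the proof with the earlier ones.
Neither appendix is needed for the theorem.
Appendix~\ref{IterationSection} computes the fixed point, and Appendix~\ref{ClosedSection} records a closed-form variant of the older chain method.

\section{Exact Transformation of Boltzmann Factors}\label{MainSection}
We begin with the two classes of models.
A generalized Ising model on finitely many visible spins $\sigma_i=\pm1$ has the Boltzmann factor
\begin{equation}\label{Ising}
\pi(\sset)=\prod_{\cal C}\exp\Big(M_{\cal C}\prod_{i\in{\cal C}}\sigma_i\Big),
\end{equation}
where the cells ${\cal C}$ are sets of sites and the amplitudes $M_{\cal C}$ are real numbers.
No lattice structure or sign condition is assumed.
An RBM with hidden spins $h_\alpha=\pm1$ has the Boltzmann factor
\begin{equation}\label{RBM}
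\widetilde\pi(\sset,\hset)=\exp\Big(\sum_i a_i\sigma_i+\sum_\alpha h_\alpha u_\alpha(\sset)\Big),
\end{equation}
where the local field $u_\alpha(\sset)=b_\alpha+\sum_iW_{i\alpha}\sigma_i$ may be any real affine function of $\sset$.
A deep Boltzmann machine (DBM) has, in addition, deep spins that carry fields and couple only to the hidden spins.

\medskip
\noindent\textbf{Theorem.}
\textit{For every model of the form (\ref{Ising}), there are an RBM with finite real parameters and a constant $\Delta>0$ such that}
\begin{equation}\label{Goal}
\pi(\sset)=\Delta\sum_{\hset}\widetilde\pi(\sset,\hset)\quad\textit{for all }\sset .
\end{equation}
\textit{A cell of $p\ge2$ sites uses $2p-3$ hidden spins, coupled only to that cell, and a one-site cell uses none.
The same holds if the exponent of each cell is any real function of its number of down spins.}
\medskip

An RBM is a DBM with an empty deep layer, and $2p-3<4(p-2)$ for all $p\ge3$.
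The theorem therefore contains the mapping of Ref.~\cite{YAK}, including its bounds on the depth and on the number of spins in each layer.

\subsection{Elementary tools}
Tracing out a hidden spin in a local field $u$ gives the factor $2\cosh u$.
Its logarithm differs from the zero-temperature value $\max_h hu=|u|$ by a bounded amount:
\begin{equation}\label{Thermal}
\ln(2\cosh u)-|u|=\ln\big(1+e^{-2|u|}\big)\in[0,\ln2].
\end{equation}

A function $g(k)$ on $\{0,\dots,p\}$ will be tracked through half of its second difference,
\begin{equation}\label{Ddef}
(Dg)_j=\frac{g(j-1)+g(j+1)}{2}-g(j),\quad 1\le j\le p-1.
\end{equation}
We have $Dg=0$ exactly when $g$ is affine.
If $0\le g\le B$, then $\|Dg\|\le B$, where $\|\cdot\|$ is the maximum norm.

The only result that we quote is Brouwer's theorem~\cite{Brouwer}: a continuous map from a closed, bounded cube in $\mathbb{R}^n$ into itself has a fixed point.

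\subsection{Generalized Ising model as RBM}
If each cell has its own hidden spins, the sum in Eq.~(\ref{Goal}) factorizes over the cells.
It is thus enough to represent a single factor $e^{f(k)}$, where
\begin{equation}\label{kdef}
k=\sum_{i=1}^p\frac{1-\sigma_i}{2}
\end{equation}
counts the down spins of the cell and $f$ is a real function.
The bare $p$-spin interaction is the case $f(k)=M(-1)^k$.

\subsubsection{One- and two-spin interactions}
For $p=1$, the function $f$ is a constant plus a field.
For $p=2$ there is also a term $M\sigma_1\sigma_2$, for which the classical decoration~\cite{Fisher} uses one hidden spin.
Take the local field $W(\sigma_1\pm\sigma_2)$, with the sign of $M$ and with $\cosh2W=e^{2|M|}$.
The trace equals $2e^{2|M|}$ when $\pm\sigma_1\sigma_2=1$ and $2$ otherwise, so it is proportional to $e^{M\sigma_1\sigma_2}$.

\subsubsection{$p$-spin interaction as RBM}\label{pspinSection}
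Let $p\ge3$ and $N=2p-3$, and fix any number
\begin{equation}\label{Lcond}
L\ge\|Df\|+N\ln2 .
\end{equation}
For $t=(t_1,\dots,t_{p-1})$ in the cube $Q=[L,3L]^{p-1}$, we introduce $N$ hidden spins with the local fields
\begin{align}
u_i&=\begin{cases}
t_1/p-Lk & \text{if }\sigma_i=+1,\\
L(p-k)-t_{p-1}/p & \text{if }\sigma_i=-1,
\end{cases}\label{ufield}\\
v_j&=t_j\,(k-j),\label{vfield}
\end{align}
where $1\le i\le p$ and $2\le j\le p-2$.
These fields are affine in $\sset$, because $k$ is affine and the two lines of Eq.~(\ref{ufield}) differ by a constant.
The logarithm of the trace over the hidden spins and its zero-temperature counterpart are
\begin{align}
F_t&=\sum_i\ln(2\cosh u_i)+\sum_j\ln(2\cosh v_j),\\
G_t&=\sum_i|u_i|+\sum_j|v_j| .
\end{align}
The two lines of Eq.~(\ref{ufield}) occur $p-k$ and $k$ times, respectively, so $F_t$ and $G_t$ depend on $\sset$ only through $k$.

We first evaluate $DG_t$.
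Since $p\ge3$, we have $0\le t_j/p\le L$.
Hence the first line of Eq.~(\ref{ufield}) is positive only at $k=0$, and the second is negative only at $k=p$.
This gives
\begin{align}
\sum_i|u_i|={}&2Lk(p-k)-\frac{(p-k)\,t_1+k\,t_{p-1}}{p}\nonumber\\
&+2t_1\delta_{k,0}+2t_{p-1}\delta_{k,p}.
\end{align}
Under $D$, the parabola contributes $-2L$ to every component and the affine term vanishes.
The two deltas contribute $t_1$ to the first component and $t_{p-1}$ to the last.
Each $|v_j|=t_j|k-j|$ contributes $t_j$ to component $j$ alone.
Therefore
\begin{equation}\label{ZeroT}
(DG_t)_j=t_j-2L,\quad 1\le j\le p-1 .
\end{equation}

Next, we cancel the thermal correction.
Consider the continuous map $T(t)=t+Df-DF_t$ on $Q$.
By Eq.~(\ref{ZeroT}),
\begin{equation}\label{Tmap}
T(t)_j-2L=(Df)_j-\big(D(F_t-G_t)\big)_j .
\end{equation}
Equation~(\ref{Thermal}) gives $0\le F_t-G_t\le N\ln2$, so the right-hand side has modulus at most $\|Df\|+N\ln2\le L$.
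Thus $T$ maps $Q$ into itself and has a fixed point $t$.
At this point $D(f-F_t)=0$, so $f-F_t$ is affine in $k$ and can be written as $\ln\Delta+a\sum_i\sigma_i$.
Exponentiating, we obtain
\begin{equation}\label{Result}
e^{f(k)}=\Delta\sum_{\hset,\hset'}\exp\Big(a\sum_i\sigma_i+\sum_ih_iu_i+\sum_jh'_jv_j\Big).
\end{equation}
This is an RBM with $2p-3$ hidden spins, and the theorem is proved. \hfill$\square$

\section{Parameters and Sampling Cost}\label{CostSection}
For $p\ge3$, the couplings can be read off from $t$.
With $S=\sum_i\sigma_i$ and $c=pL-(t_1+t_{p-1})/p$, Eqs.~(\ref{ufield}) and (\ref{vfield}) become
\begin{align}
u_i&=\frac{L}{2}S-\frac{c}{2}\sigma_i+\frac{t_1-t_{p-1}}{2p},\\
v_j&=\frac{t_j}{2}\,(p-2j-S).
\end{align}
The two remaining constants follow from $\ln\Delta+pa=f(0)-F_t(0)$ and $\ln\Delta-pa=f(p)-F_t(p)$.
For the bare interaction $\|Df\|=2|M|$, so one may take $L=2|M|+(2p-3)\ln2$.

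A cell has at most $p(2p-3)$ bonds.
If the order of the interactions is bounded, the numbers of hidden spins and bonds are both linear in the number of terms, as in Ref.~\cite{YAK}.
Even for large $p$, a block Gibbs sweep costs only $O(p)$ operations per cell.
Indeed, each hidden field is found in constant time once $S$ is known, and the field that the cell exerts on $\sigma_i$ is $-ch_i/2$ plus a sum independent of $i$.
These statements concern the cost of one sweep, not the autocorrelation time.

\section{Conclusion and Discussion}\label{DiscussionSection}
We have derived the exact mapping of a finite generalized Ising model to a Boltzmann machine from one second difference, the bound (\ref{Thermal}), and a fixed point.
A single argument covers every $p\ge3$ and every real amplitude.
The inverse star-triangle formulas of Ref.~\cite{YAK}, their conditions of validity, the virtual bonds, and the induction on $p$ all drop out.
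In contrast to the gadget route~\cite{CGY,MMS}, there is no finite-temperature cluster identity to find and verify, and there is no composition step.
The proof also shows that the deep layer is unnecessary for an exact mapping of linear size, and that permutation symmetry is the only property of the interaction that it needs.

The chain constructions retain two practical advantages: their weights are elementary functions of $M$, and they have $O(p)$ bonds.
Our argument does not decide whether a single hidden layer with real weights can have these features for all $p$.
We have also not tested how the strong couplings of the present machine affect cluster updates.

\appendix
\section{Computation of the fixed point}\label{IterationSection}
For a somewhat larger $L$, the map $T$ is a contraction.
This makes the construction effective and removes the need for Brouwer's theorem.
Let $p\ge3$ and put
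\begin{equation}
L=2\|Df\|+2p\ln(4p),\quad Q'=[3L/2,\,5L/2]^{p-1}.
\end{equation}
Since $N\ln2\le p\ln(4p)$, the right-hand side of Eq.~(\ref{Tmap}) has modulus at most $L/2$.
Hence $T$ maps $Q'$ into itself.

Set $\gamma=L/(2p)$.
For $t\in Q'$ we have $\gamma\le t_j/p\le L-\gamma$, and so $|u_i|\ge\gamma$ in every configuration.
Likewise $|v_j|\ge\gamma$, except when $k=j$, in which case $v_j=0$ for all $t$.
On $x\ge\gamma$, the slope of $\ln(1+e^{-2x})$ has modulus at most $2e^{-L/p}\le2/(4p)^2$.
When $t$ is replaced by $t'\in Q'$ at fixed $\sset$, each of the $N$ local fields changes by at most $p\|t-t'\|$.
Equations~(\ref{Thermal}) and (\ref{Tmap}), together with $\|Dg\|\le2\|g\|$, now give
\begin{equation}
\|T(t)-T(t')\|\le\frac{4Np}{(4p)^2}\|t-t'\|\le\frac12\|t-t'\| .
\end{equation}
The iterates of $T$ starting from $(2L,\dots,2L)$ therefore converge to the unique fixed point in $Q'$.
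The error after $n$ steps is at most $2^{-n-1}L$, and each step takes $O(p^2)$ evaluations of elementary functions.

\section{Closed-form chain with a deep layer}\label{ClosedSection}
For applications that require formulas and few bonds, we record a version of the chain method of Refs.~\cite{YAK,MMS}.
Its three-spin block consists of half of the gadget of Ref.~\cite{CGY}, with one leg frozen, and one decoration spin.

Given $K\ge0$, define $\lambda,W,W'\ge0$ by
\begin{equation}
\cosh\lambda=e^{2K},\quad \cosh4W=e^{2\lambda},\quad \cosh2W'=e^{\lambda}.
\end{equation}
For spins $x,y,z$, apply the field $\lambda/2$ to $z$, and add three hidden spins with local fields $W(x+y-z+1)$, $W(x+y+z-1)$, and $W'(x-y)$.
The weight after the trace is
\begin{align}
&4e^{\lambda z/2}\cosh[W'(x-y)]\nonumber\\
&\quad\times\big\{\cosh[2W(x+y)]+\cosh[2W(1-z)]\big\}.
\end{align}
Checking the four values of $(xy,z)$ gives $8e^{3\lambda/2}\cosh\lambda$ for $xyz=1$ and $8e^{3\lambda/2}$ for $xyz=-1$.
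The weight is thus proportional to $e^{Kxyz}$, and hence to $1+\theta xyz$ with $\theta=\tanh K$.

For $p\ge3$, set $d_1=\sigma_1$ and $d_{p-1}=\sigma_p$, and let $d_2,\dots,d_{p-2}$ be deep spins.
Then
\begin{equation}
\sum_{\dset}\prod_{m=2}^{p-1}(1+\theta d_{m-1}\sigma_md_m)=2^{p-3}\Big(1+\theta^{p-2}\prod_{i=1}^p\sigma_i\Big).
\end{equation}
To see this, expand the product.
Each deep spin occurs in two consecutive factors, so a term survives the sum only if it takes $\theta$ from all factors or from none.
For $M\ge0$, the choice $\theta^{p-2}=\tanh M$ makes the result proportional to $\exp(M\prod_i\sigma_i)$.
For $M<0$, use $|M|$ and replace $\sigma_1$ by $-\sigma_1$.
Substituting the three-spin block for each factor gives a DBM with $3(p-2)$ hidden spins, $p-3$ deep spins, and $8(p-2)$ bonds.

\end{document}
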